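# Entropy, Capacity, and the Removal of Gaussian Noise from Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orbit $x_n$ of a homeomorphism $F$ of a compact subset of Euclidean space is observed as $y_n=f(x_n)+e_n$, where $e_n$ is Gaussian white noise. We ask whether a continuous sensor $f$, with values in a given convex body $K\subset\mathbb R^d$, can be chosen so that *every* orbit is consistently recovered. Suppose that $d$ exceeds twice the dimension of the set of periodic points; a scalar sensor qualifies if that set is countable. We show that $f$ exists if and only if $F$ is asymptotically $h$-expansive and its topological entropy is strictly less than the capacity of the Gaussian channel with inputs in $K$. For infinite hyperbolic basic sets we also find how rough a successful sensor must be. If dimension and amplitude are unrestricted, the modulus of continuity $O(|\log r|^{-1/2})$ is attainable, while $o(|\log r|^{-1/2})$ fails at every noise level.

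## 1 Introduction

Can Gaussian noise be removed from a chaotic signal if one is free to choose what to measure? Consider the time series

$$y_n=f(x_n)+e_n, \tag{1}$$

where $x_n$ is an orbit, $f$ is a fixed continuous function, and the $e_n$ are independent $N(0,\sigma^2I_d)$ vectors.

Lalley [17, 18] and Lalley and Nobel [19] studied the case $f(x)=x$. Small bounded noise can then be removed from expansive systems, but Gaussian noise cannot be removed from hyperbolic ones. The obstruction is the *strongly homoclinic pair*: two distinct orbits with $\sum_n|x_n-x_n'|<\infty$ give equivalent laws for the data. In [18] the choice $f(x)=x$ is justified by the embedding theorem [24, 22], according to which a typical noiseless measurement is as good as the state. Summability, however, does not survive a continuous change of coordinates. This leaves open which obstructions belong to the dynamics and which to the way it is observed.

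We show that, under a dimension condition on the periodic points, exactly two belong to the dynamics. One is entropy that reaches the capacity of the noisy channel. The other is entropy at arbitrarily small scales. When both are absent, a suitable sensor determines every orbit with probability one (Theorem 1). For hyperbolic systems, homoclinic pairs instead limit the regularity of the sensor, and we find the exact order of that limit (Theorem 2).

**Definition 1.** A *dynamical system* is a homeomorphism $F$ of a compact set $\Lambda\subset\mathbb R^D$. We write $x_n=F^nx$. A *sensor* is a continuous map $f:\Lambda\to\mathbb R^d$. Its modulus of continuity is $\operatorname{osc}_f(r)=\sup\{|f(x)-f(x')|:|x-x'|\le r\}$.

**Definition 2.** A *weakly consistent filter* is a family of functions $\hat x_j(y_0,\dots,y_m)$ such that $m^{-1}\sum_{j=1}^m|\hat x_j-x_j|\to0$ in probability for every $x\in\Lambda$. *Consistent state estimators* are functions $\xi_n(y_{-n},\dots,y_n)$ such that $\xi_n\to x$ in probability for every $x\in\Lambda$.

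These are the two notions of recovery in [18]. Here they may use knowledge of $F$, $f$ and $\sigma$.

The closest positive result we know is Kieffer's theorem [14] on zero-error stationary coding. It concerns one ergodic source, a measurable encoder, and almost every orbit. Kawan and Yüksel [13, Theorem V.1] send a deterministic system through a discrete memoryless channel of capacity greater than the topological entropy, using a time-dependent coder designed for a prescribed accuracy. In (1) the encoder is one continuous function of the present state. It has no clock, and it must serve all orbits and all accuracies at once. For noiseless or deterministic channels there are the embedding theorems of Takens [24, 11], Krieger [15] and MacDonald [20]. Asymptotic $h$-expansiveness plays a related role in noiseless symbolic coding [2, 3, 4].

## 2 Entropy and Capacity

Put $\rho_n(x,x')=\max_{0\le j<n}|x_j-x_j'|$. An $(n,\delta)$-ball is a set $B_n(x,\delta)=\{x':\rho_n(x,x')\le\delta\}$. A set is $(n,\delta)$-separated if its points are at mutual $\rho_n$-distance greater than $\delta$. Let $\mathcal N_n(A,\varepsilon)$ be the least number of $(n,\varepsilon)$-balls covering $A$. Define

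$$h=\lim_{\varepsilon\to0}\limsup_n\frac1n\log\mathcal N_n(\Lambda,\varepsilon),\qquad h^*(\delta)=\lim_{\varepsilon\to0}\limsup_n\frac1n\log\sup_x\mathcal N_n(B_n(x,\delta),\varepsilon).$$

Thus $h$ is the topological entropy. The system is *asymptotically $h$-expansive* [21] if $h^*(\delta)\to0$ as $\delta\to0$. This implies $h<\infty$. It holds for expansive systems and for all $C^\infty$ diffeomorphisms of compact manifolds [5]. For $2\le r<\infty$ it fails generically in certain open sets of $C^r$ surface diffeomorphisms [7].

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Its *capacity* $C(K,\sigma)$ is the supremum of the mutual information $I(S;S+e_0)$ over $K$-valued $S$ independent of $e_0$. Let $b\le D$ be the largest topological dimension of the sets $\operatorname{Fix}(F^p)$, $p\ge1$, with $b=0$ if all are empty.

**Theorem 1.** *Let $\sigma>0$ and $d>2b$. The following are equivalent.*

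*(a) Some $K$-valued sensor admits a weakly consistent filter.*

*(b) Some $K$-valued sensor admits consistent state estimators.*

*(c) $F$ is asymptotically $h$-expansive and $h<C(K,\sigma)$.*

*Under (c), one sensor satisfies both (a) and (b), with $\sup_x\mathbb E|\xi_n-x|\to0$ and with $\xi_n\to x$ almost surely for every $x$. Each of (a) and (b) implies (c) without the assumption $d>2b$.*

The assumption $d>2b$ holds for every system if $d=2D+1$. It holds for $d=1$ if there are only countably many periodic points.

**Corollary 1.** *Fix $\sigma>0$. A dynamical system is topologically conjugate to one whose states, observed directly in Gaussian noise of level $\sigma$, admit a weakly consistent filter if and only if it is asymptotically $h$-expansive.*

*Proof.* A conjugacy is a sensor, which gives necessity. For sufficiency, take $d=2D+1$ and $K$ so large that $C(K,\sigma)>h$, and use the coordinates $(x,f(x))$. ∎

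Conjugacy preserves pairs of orbits with $|x_n-x_n'|\to0$ as $n\to\pm\infty$. So the summability hypothesis in Theorem 1 of [18] cannot be weakened to convergence.

## 3 Two Obstructions

Let $H(\cdot)$ be the binary entropy function. For a random initial state $X$ and any fixed vectors $s_j$, comparison with the Gaussian law centered at $(s_j)$ gives

$$I(X;y_0,\dots,y_{n-1})\le\frac1{2\sigma^2}\,\mathbb E\sum_{j<n}|f(X_j)-s_j|^2. \tag{2}$$

**Lemma 1.** *Suppose that $f$ admits a weakly consistent filter or consistent state estimators.*

*(i) For each invariant probability $\mu$ and each $\gamma>0$, there is a bounded function $\xi(y_{-w},\dots,y_w)$ with $\int\mathbb E|\xi-x|\,d\mu(x)<\gamma$.*

*(ii) Fix $\delta>0$. If $X$ is uniform on an $(n,\delta)$-separated set $E_n$, then $\log|E_n|\le I(X;y_0,\dots,y_{n-1})+o(n)$.*

*Proof.* Project all estimates onto the convex hull of $\Lambda$, so that they are bounded. For state estimators, (i) follows by bounded convergence. For a filter, take $\xi=m^{-1}\sum_{j=1}^m\hat x_j(y_{-j},\dots,y_{m-j})$ and use invariance as well, as in [19].

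If (ii) fails, pass to a subsequence along which it fails by a fixed multiple of $n$ and along which $\mu_n=n^{-1}\sum_{j<n}\operatorname{law}(X_j)$ converges. The limit $\mu$ is invariant. Take $\xi$ from (i) and apply it at the times $w\le j<n-w$. The function $x\mapsto\mathbb E|\xi-x|$ is continuous. Hence the expected number of times $j<n$ at which the estimate is missing, or errs by more than $\delta/2$, is at most $2\gamma n/\delta+o(n)$.

Partition $\Lambda$ into $M$ cells of diameter at most $\delta$. The data, the set of these times, and the cells occupied at these times together determine $X$. So the conditional entropy of $X$ given the data is at most

$$n\big[H(2\gamma/\delta)+(2\gamma/\delta)\log M\big]+o(n).$$

For small $\gamma$ this is a contradiction. ∎

**Proposition 1.** *If a $K$-valued sensor satisfies the hypothesis of Lemma 1, then*

$$h^*(\delta)\le\frac{\operatorname{osc}_f(\delta)^2}{2\sigma^2}\quad\text{for all }\delta>0,\qquad\text{and}\qquad h<C(K,\sigma).$$

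*Proof.* For the first inequality, apply Lemma 1(ii) to maximal $(n,\varepsilon)$-separated subsets of balls $B_n(z,\delta)$, with $z$ allowed to depend on $n$. Then use (2) with $s_j=f(z_j)$.

For the second, write $C=C(K,\sigma)$, and let $I_m(\nu)$ be $I(X;y_0,\dots,y_{m-1})$ when $X$ has law $\nu$. This function of $\nu$ is concave and weakly continuous. Cut time into blocks of length $m$, use subadditivity of information for a memoryless channel, and average over the $m$ possible offsets. With $\mu_n$ as above, this gives

$$I(X;y_0,\dots,y_{n-1})\le\frac nm I_m(\mu_n)+mC.$$

Apply Lemma 1(ii) to maximal $(n,\delta)$-separated subsets of $\Lambda$. Take a weak limit as $n\to\infty$ along a subsequence realizing their growth rate, and then a weak limit as $\delta\to0$. We obtain an invariant $\mu$ with

$$mh\le I_m(\mu)\le mI_1(\mu)\le mC\qquad\text{for all }m.$$

If $h\ge C$, equality holds throughout, so the $y_j$ are independent under $\mu$. The Gaussian characteristic function has no zeros, so the $f(x_j)$ are independent too. They are nonconstant because $C>0$. The conditional law of $f(x_0)$ given any window of data is therefore its conditional law given $y_0$, which is nondegenerate. This contradicts Lemma 1(i). ∎

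Thus (a) and (b) each imply (c).

## 4 Symbolic Descriptions of Orbits

The converse needs four lemmas, none of which involves noise. A *sliding block rule* is a shift-equivariant rule whose output at time $j$ depends only on the letters within a fixed distance of $j$. That distance is its *radius*.

The first lemma is a general position statement of the kind used by Kulesza [16]. Given finitely many continuous real functions $\varphi_i$ on $\Lambda$, call $(i,z)$ a *hit* if $\varphi_i(z)\in\mathbb Z$.

**Lemma 2.** *After an arbitrarily small uniform perturbation of the $\varphi_i$, every orbit contains at most $D$ hits and every periodic orbit at most $b$ hits, each pair $(i,z)$ being counted once.*

*Moreover, given a finite set of times $W$ and $\delta>0$, there is $t>0$ with the following property. For each $x$ there is $z$ such that, for all $s\in W$ and all $i$, we have $|x_s-z_s|\le\delta$ and*

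$$\operatorname{dist}(\varphi_i(x_s),\mathbb Z)\le t\ \Longrightarrow\ \varphi_i(z_s)\in\mathbb Z. \tag{3}$$

*Proof.* Let $(Y,k)$ be $(\Lambda,D)$ or $(\operatorname{Fix}(F^p),b)$. Fix a set $Z$ from a countable base of closed neighborhoods in $Y$, and a vector $u\in\mathbb Z^{k+1}$. Fix pairs $(i_s,j_s)$, $0\le s\le k$, for which the sets $\{i_s\}\times F^{j_s}Z$ are disjoint.

Consider the families for which the map $z\mapsto(\varphi_{i_s}(F^{j_s}z))_s$ omits $u$ on $Z$. They form an open set. This set is also dense. Indeed, a map from a compact metric space of dimension at most $k$ into $\mathbb R^{k+1}$ can be uniformly approximated by maps omitting a given value [12, Theorem VI 1]. By disjointness and Tietze's theorem, such an approximation comes from a small change of the $\varphi_i$.

There are countably many conditions, so Baire's theorem lets us satisfy them all. An orbit in $Y$ with $k+1$ hits would violate one of them.

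For the last assertion, each $z$ serves for all $x$ in a neighborhood of $z$, with some $t_z>0$. Take a finite subcover. ∎

A pair $(i,s)$ satisfying the left side of (3) is called a *near-hit* of $x$.

**Lemma 3.** *Let $A$ be a finite alphabet, $\beta>0$ and $\ell_1\ge1$. There are $L$ and a sliding block rule that selects in each $\omega\in A^{\mathbb Z}$ disjoint intervals, called blocks, with lengths in $[\ell_1,L]$ and with the following property. Define the skeleton of $\omega$ on $[0,N)$ to be the list of blocks contained in $[0,N)$, together with the letters at all other positions of $[0,N)$. For large $N$ there are at most $e^{\beta N}$ skeletons.*

*Proof.* Krieger's marker lemma ([15, Lemma 2]; see also [20, Lemma 2.5]) gives, for each $\ell$, a sliding block rule that places markers at least $\ell$ apart. It has the property that if $(i-\ell,i+\ell)$ contains no marker, then $\omega_{[i-\ell,i+\ell]}$ has a period less than $\ell$. Take $\ell\ge\ell_1$. The blocks are the intervals $[u,v)$ between consecutive markers with $v-u\le L$.

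Suppose that two words $\omega,\omega'$ indexed by $[0,2\ell]$ have periods $p,p'<\ell$ and agree before position $2\ell$. Then

$$\omega_{2\ell}=\omega'_{2\ell-p}=\omega'_{2\ell-p-p'}=\omega_{2\ell-p'}=\omega'_{2\ell}.$$

Hence any stretch inside a gap between markers is determined by its first $2\ell$ letters. The positions outside the listed blocks lie in at most $N/L+2$ gaps. So the number of skeletons is at most

$$\exp\big(N\big[H(1/\ell)+2\ell\log|A|/L\big]+o(N)\big).$$

Choose $\ell$ large and then $L$ large. ∎

Ordinary rounding can turn small errors into a sequence of positive entropy. The next lemma provides a way of rounding that creates very little entropy.

**Lemma 4.** *For each $\eta>0$ there is an integer $T\ge10$ with the following property. For every finite $A\subset\mathbb Z$ there is a sliding block rule $\Psi:A^{\mathbb Z}\to\mathbb Z^{\mathbb Z}$ such that:*

*(i) $|\Psi(\omega)_j-\omega_j/T|\le1$ for all $j$;*

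*(ii) for all large $N$ and all $u\in\mathbb R^N$, the sequences with $|\omega_j-u_j|\le2$ for $0\le j<N$ produce at most $e^{\eta N}$ words $\Psi(\omega)_{[0,N)}$.*

*Proof.* Use the blocks of Lemma 3. In each block choose the least $t\in\{0,\dots,T-1\}$ that minimizes the number of *unsafe* positions, meaning those with $\operatorname{dist}(\omega_j+t,T\mathbb Z)\le2$. By averaging over $t$, their proportion is at most $5/T$. Outside the blocks take $t=0$. Put $\Psi(\omega)_j=\lfloor(\omega_j+t)/T\rfloor$. Then (i) holds.

At a safe position of a block, $\Psi(\omega)_j=\lfloor(u_j+t)/T\rfloor$. So, apart from its first and last $L$ letters, the word in (ii) is determined by the skeleton, the shifts $t$, the unsafe positions, and the values of $\omega$ at those positions. The logarithm of the number of possibilities is at most

$$N\big[\beta+\ell_1^{-1}\log T+H(5/T)+(5/T)\log5\big]+O(1).$$

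Choose $T$ first, and then $\beta$ and $\ell_1$. ∎

The last lemma spreads a single disagreement over a positive fraction of a long window. It resembles Schulman's random construction of tree codes [23], but the labeling must be time-invariant, so periodic words need separate treatment. Throughout,

$$n=4(2D+1)m. \tag{4}$$

**Lemma 5.** *For each $\Theta>0$ there is an integer $q=q(\Theta)$, depending only on $\Theta$ and $D$, with the following property. Let $\Sigma$ be a set of finite words, closed under taking subwords, with at most $e^{\Theta\ell}$ words of each length $\ell\ge m_0$. For each $m\ge m_0$ there is a labeling $G$ of the words of length $2n+1$ by $\{0,\dots,q-1\}$ such that the following holds.*

*Let $\alpha,\alpha'\in\Sigma$ be indexed by $[-2n,2n]$ and differ somewhere in $[-n/2,n/2]$. Let $J\subset[-n/2,n/2]$ be an interval of $3m$ integers. Then either*

$$G(\alpha_{[j-n,j+n]})\ne G(\alpha'_{[j-n,j+n]})\quad\text{for at least }m/4\text{ values }j\in J,$$

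*or $\alpha_{[-n/2,n/2]}$ has a period less than $m_0$.*

*Proof.* Write $W_j,W'_j$ for the windows of length $2n+1$ in two words. A *test of size $\ell$* is a pair of words in $\Sigma$ of length $2n+\ell$ such that the $\ell$ windows $W_j$ are distinct and $W_j\ne W_j'$ for each $j$. We also require that either $\ell=m$, or $m_0\le\ell<m$ and both words have periods at most $\ell$. There are at most $e^{6\Theta n}$ tests of size $m$, and at most $\ell^2e^{2\Theta\ell}$ of each size $\ell<m$.

Choose the labels independently and uniformly. A test *fails* if $G(W_j)=G(W_j')$ for at least $\ell/2$ indices. For a fixed set of that many indices, the edges $\{W_j,W'_j\}$ form a loopless graph with at least $\ell/2$ nonisolated vertices. This graph contains a forest with at least $\ell/4$ edges. So a test fails with probability at most $2^\ell q^{-\ell/4}$. By (4), these probabilities sum to less than one when $q$ is large in terms of $\Theta$ and $D$. Fix $G$ for which no test fails.

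Now let $J=[u,u+3m)$, and note that $W_j\ne W'_j$ for all $j\in J$. We claim that either $\alpha$ has $m$ consecutive distinct windows with indices in $J$, or $\alpha$ has a period less than $m$ on $U=[u+m-n,\,u+2m+n)$.

If the first $m$ windows are not distinct, then $W_i=W_{i+p}$ with $u\le i<i+p<u+m$. So $\alpha$ has period $p$ on $[i-n,i+p+n]$. If this periodicity persists to the right end of $U$, the claim holds. Otherwise let $s$ be the first position beyond $i+p+n$ with $\alpha_s\ne\alpha_{s-p}$. For $s-n\le j<s-n+m$, the first failure of period $p$ in $W_j$ occurs at offset $s-j$ from its center. These $m$ windows are therefore distinct, and their indices lie in $J$. This proves the claim.

If either word has $m$ consecutive distinct windows, a test of size $m$ gives the conclusion. Otherwise let $p<m$ be the larger of the least periods of $\alpha$ and $\alpha'$ on $U$. If $p<m_0$, the second alternative of the lemma holds. If $p\ge m_0$, then in the word of least period $p$, any $p$ consecutive windows with indices in $[u+m,u+2m)$ are distinct. We obtain $\lfloor m/p\rfloor$ tests of size $p$ on disjoint sets of indices. They give at least $(p/2)\lfloor m/p\rfloor\ge m/4$ disagreements. ∎

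## 5 Construction of the Sensor

Assume (c) and $d>2b$. We begin with a sensor that carries nearly all the entropy of the system. We then add ever smaller corrections, which alternately improve the accuracy of recovery and reduce the entropy left undecoded.

Call $\tau$ the *precision* of observations with noise $N(0,\tau^{-1}I_d)$. An observation $y$ of precision $\tau'>\tau$ can be split into independent observations of precisions $\tau$ and $\tau'-\tau$. These are $y+\zeta/\tau$ and $y-\zeta/(\tau'-\tau)$, where $\zeta$ is an independent centered Gaussian vector with covariance $\tau(\tau'-\tau)I_d/\tau'$.

A *rule* is a measurable function, taking finitely many values, of finitely many observations and of auxiliary randomness. Each application of a rule uses fresh auxiliary randomness. Let $\mathcal B(f,r)$ be the closed ball of sensors about $f$ in the supremum norm.

**Definition 3.** A set $\mathcal B$ of sensors is *$(\tau,\eta)$-listable* if the following holds for every $\varepsilon>0$. There are rules at precision $\tau$, one for each $N$, producing lists of at most $e^{\eta N}$ points, such that $x$ lies within $\rho_N$-distance $\varepsilon$ of the list with probability tending to one. The convergence must be uniform over $x\in\Lambda$ and sensors in $\mathcal B$.

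This property persists when $\mathcal B$ shrinks or when $\tau$ or $\eta$ increases. Asymptotic $h$-expansiveness enters through the next lemma.

**Lemma 6.** *For each $\eta>0$ there are $\delta,\beta>0$ and $N_0$ with the following property. Suppose that, for one $N\ge N_0$, a rule at precision $\tau$ produces a list of at most $e^{\beta N}$ points. Suppose that this list comes within $\rho_N$-distance $\delta$ of $x$ with probability at least $1-\beta$, for all $x$ and all sensors in $\mathcal B$. Then $\mathcal B$ is $(\tau,\eta)$-listable.*

*Proof.* Choose $\delta$ with $h^*(2\delta)<\eta/2$. Choose $\beta$ and $N_0$ so that, for $N\ge N_0$,

$$\mathcal N_N(\Lambda,\delta)\le e^{(h+1)N},\qquad\beta+2\beta(h+1)+1/N<\eta/2.$$

Cover a long interval $[0,N')$ by consecutive intervals of length $N$, and apply the rule to each. The failure events have finite range of dependence. By Chebyshev's inequality, at most a fraction $2\beta$ of them occur, with probability tending to one uniformly.

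Enumerate all ways of declaring at most this fraction of the intervals to be failures, choosing a ball from a minimal $(N,\delta)$-cover for each of those, and choosing a listed ball for each of the others. For large $N'$ there are at most $e^{\eta N'/2}$ ways. Each determines a set of $\rho_{N'}$-diameter at most $2\delta$. Given $\varepsilon$, such a set is covered by at most $e^{\eta N'/2}$ balls $B_{N'}(z,\varepsilon)$ once $N'$ is large. ∎

**Lemma 7.** *There are $\tau_0<\sigma^{-2}$ and $r_0>0$ with the following property. For every $\eta>0$, some ball $\mathcal B(f_0,r_0)$ consists of $K$-valued sensors and is $(\tau_0,\eta)$-listable.*

The induction will depend on the fact that $r_0$ is independent of $\eta$.

*Proof.* Shrink $K$ slightly about an interior point to get $K'$. Choose $\tau_0<\sigma^{-2}$ and $R$ with $h<R<C(K',\tau_0^{-1/2})$. This is possible because the information of a fixed input varies continuously with its scale and with the precision.

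The channel coding theorem with exponential error bounds [10, Chapter 7] gives $\gamma>0$ with the following property. For every large $\ell$ there are at least $e^{R\ell}$ codewords in $(K')^\ell$ and a decoder whose error probability is at most $e^{-4\gamma\ell}$ for each codeword. Choose $r_0<\operatorname{dist}(K',\partial K)$ with $\tau_0r_0^2\le2\gamma$. If each symbol of a codeword is moved by at most $r_0$, the likelihood ratio has second moment at most $e^{\tau_0r_0^2\ell}$. By Cauchy–Schwarz, the error probability remains at most $e^{-\gamma\ell}$.

Given $\eta$, take $\delta,\beta,N_0$ from Lemma 6. Perturb large multiples of the coordinate functions to get $\varphi_1,\dots,\varphi_D$ as in Lemma 2, such that points with the same letter $(\lfloor\varphi_i\rfloor)_i$ are within $\delta/4$ of each other. The sequence of letters along an orbit is its *name*.

Choose $\beta_1>0$ with $(2+2R)\beta_1<\beta$. Apply Lemma 3 with $\beta_1$ and with $\ell_1$ so large that:

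- $1/\ell_1\le\beta_1$ and $e^{-\gamma\ell_1}\le\beta_1\beta$;
- for all $\ell\ge\ell_1$, the codes above exist and $\mathcal N_\ell(\Lambda,\delta/4)\le e^{R\ell}$.

Assign distinct codewords to the centers of a minimal $(\ell,\delta/4)$-cover. To each word of length $\ell$ occurring in a name, assign a center that is within $\rho_\ell$-distance $\delta/2$ of all points whose names begin with that word. Write the resulting codeword in each block of a name, and write a fixed element of $K'$ elsewhere. This is a sliding block rule $\Gamma$, of some radius $w$.

Choose $p_0$ with $2D(2w+2L+1)/p_0\le\beta_1$, and then a large $N\ge N_0$. Take $t$ from Lemma 2 for the times $[-w,N+w)$ and the distance $\delta/2$. Consider the closed set on which $\operatorname{dist}(\varphi_i(x_s),\mathbb Z)\ge t$ for all $i$ and all $|s|\le w$. There, let $f_0(x)$ be the time-zero output of $\Gamma$ on the name of $x$. This function is locally constant. Extend it to a $K'$-valued sensor by Tietze's theorem and projection onto $K'$.

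We now construct the list required by Lemma 6. Given $x$, let $z$ be as in Lemma 2. If $z$ has period less than $p_0$, then $x$ is within $\rho_N$-distance $\delta/2$ of $\operatorname{Fix}(F^{p_0!})$. That set is covered by a number of $(N,\delta/2)$-balls independent of $N$. Put their centers in the list.

Otherwise $x$ has at most $2DN/p_0$ near-hits. The blocks within distance $w$ of a near-hit then have total length at most $\beta_1N$. On every other block in $[0,N)$, the sensor $f_0$ outputs the assigned codeword. By Markov's inequality, with probability at least $1-\beta$, the wrongly decoded blocks among these have total length at most $\beta_1N$.

Enumerate all choices of a skeleton, a set of its blocks of total length at most $2\beta_1N$, and arbitrary centers for those blocks. Use the decoded centers for the remaining blocks. The points compatible with one choice form a set of $\rho_N$-diameter at most $\delta$. List one point from each such nonempty set. The size of the list is at most

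$$e^{\beta_1N}\,2^{N/\ell_1}\,e^{2R\beta_1N}+O(1)\le e^{\beta N}.$$

Lemma 6 completes the proof. ∎

The inductive step rounds the current sensor to a grid and stores a label in the fractional part, as in quantization index modulation [6]. Decoding is by pairwise tests, in the manner of Le Cam and Birgé [1].

**Lemma 8.** *There are an integer $q_*$ and integers $q_\delta$, $\delta>0$, determined by the dynamical system, with the following property. Let $\delta,r>0$, let $\tau<\tau'$, and let $q$ be $q_*$ or $q_\delta$. Put*

$$a=\frac r{6\sqrt d},\qquad\eta=\frac{(\tau'-\tau)a^2}{10^4(2D+1)q^2}. \tag{5}$$

*Suppose that $\mathcal B(f,r)$ is $(\tau,\eta)$-listable. Then there is $M$ such that, for every $\beta>0$ and for arbitrarily large $N$, there exist:*

- *a ball $\mathcal B(g,a/4q)\subset\mathcal B(f,r)$;*
- *a set $E\subset\Lambda$ of at most $M$ points, which is empty if $q=q_\delta$;*
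- *a $\Lambda$-valued rule $\xi$ at precision $\tau'$.*

*These satisfy $\mathbb P(\rho_N(\xi,x)>\delta)\le\beta$ for all sensors in the new ball and all $x\notin\bigcup_{z\in E}B_N(z,\delta)$.*

*Proof.* **Step 1: the labels.** Put $\kappa=4\sqrt D/\delta$. Let $\Sigma$ consist of the words $\alpha$ over $\mathbb Z^D$ that *track* some orbit, meaning that $\|\alpha_s-\kappa z_s\|_\infty\le2$ at every position $s$. Two points tracked by the same letter are within $\delta$ of each other. Writing $\Sigma_\ell$ for the words of length $\ell$, we have

$$|\Sigma_\ell|\le|\Sigma_1|^\ell,\qquad|\Sigma_\ell|\le7^{D\ell}\mathcal N_\ell(\Lambda,1/\kappa).$$

Thus Lemma 5 applies with $\Theta=\log|\Sigma_1|$ and $m_0=1$, which defines $q_\delta$. It also applies with $\Theta=h+2D$ and some $m_0=m_0(\delta)$. This defines $q_*$, which does not depend on $\delta$.

Take $m$ large, $n$ as in (4), $N=n/2$, and $G$ from Lemma 5. For each word of $\Sigma_N$ with a period less than $m_0$, put a point that it tracks into $E$. Then $|E|\le m_0|\Sigma_1|^{m_0}$, and $E$ is empty when $m_0=1$.

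**Step 2: the new sensor.** Take $T$ from Lemma 4 for $\eta/(D+1)$. For each output coordinate $c\le d$, choose $\varphi_{c,0}$ within $1/4$ of $Tf^c/a$. For $1\le i\le D$, choose $\varphi_{c,i}$ within $1/4$ of $T\kappa$ times the $i$th coordinate function. Do this so that the whole family satisfies Lemma 2. Let $\Psi$ be the rule of Lemma 4 for the alphabet of integers within $2$ of the ranges of these functions. None of these choices depends on $m$, so we may assume that $n$ exceeds the radius of $\Psi$.

Say that integer sequences $\omega=(\omega^0,\dots,\omega^D)$ *fit $x$ in coordinate $c$* if $|\omega^i_s-\varphi_{c,i}(x_s)|\le3/2$ for all $i,s$. In that case

$$\alpha=(\Psi(\omega^1),\dots,\Psi(\omega^D))\ \text{ tracks }x,\qquad|\Psi(\omega^0)_s-f^c(x_s)/a|\le2. \tag{6}$$

Take $t\le1/4$ from Lemma 2 for the times $[-3n,3n]$, and put $\theta=t/(5n)$. Let $R_c$ be the closed set of $x$ for which all the numbers

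$$\varphi_{c,i}(x_l)+l\theta,\qquad0\le i\le D,\quad|l|\le2n, \tag{7}$$

are at distance at least $\theta/3$ from $\mathbb Z$. Let $\omega^{(c)}(x)$ be the array of their integer parts. It extends to sequences $\omega$ fitting $x$. On $R_c$ define

$$g^c(x)=a\left(\Psi(\omega^0)_0+\frac{G(\alpha_{[-n,n]})}q\right).$$

This depends only on $\omega^{(c)}(x)$, so it is locally constant on $R_c$. By (6), it differs from $f^c$ by at most $3a$. Extend it continuously to $\Lambda$, keeping that bound. Then $\|g-f\|_\infty\le r/2$, so $\mathcal B(g,a/4q)\subset\mathcal B(f,r)$.

**Step 3: traces.** Let $J\subset[-n/2,n/2]$ be an interval of $3m$ integers. Call $(c,J)$ *regular* for $x$ if $x_j\in R_c$ for all $j\in J$, and if a single $\omega$ fitting $x$ in coordinate $c$ satisfies

$$\omega^{(c)}(x_j)=(\omega_{j+l})_{|l|\le2n}\qquad\text{for all }j\in J.$$

In this case call $(c,J,v)$ a *trace* of $x$, where

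$$v_j=g^c(x_j)=a\left(\Psi(\omega^0)_j+\frac{G(\alpha_{[j-n,j+n]})}q\right),\qquad j\in J. \tag{8}$$

*Any two points $x,x'$ have a common regular pair.* By Lemma 2, a point either has at most $D$ near-hits $((c,i),s)$ in all, or has near-hits in at most $b$ coordinates $c$. Since $d>2b$, there is a coordinate $c$ in which each of $x,x'$ has at most $D$ near-hits.

At the point $x_j$, the numbers (7) have the form $\varphi_{c,i}(x_s)+(s-j)\theta$ with $|s|\le3n$. Fix $(i,s)$ and let $j$ run through $[-n/2,n/2]$. If there is no near-hit at $(i,s)$, this number keeps its integer part and stays at least $\theta/3$ from $\mathbb Z$. If there is one, the number decreases in steps of $\theta$ and stays within $1/2$ of a fixed integer. Deleting one value of $j$ then leaves at most two intervals, on each of which it keeps its integer part and stays at least $\theta/3$ from $\mathbb Z$. This is the purpose of the drift $l\theta$ in (7).

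For $x$ and $x'$ together we delete at most $2D$ values. By (4), an interval $J$ of $3m$ integers remains. The integer parts that are constant on $J$ define the required sequences for $|s|\le3n$. For other $s$, use $\lfloor\varphi_{c,i}(x_s)\rfloor$ and $\lfloor\varphi_{c,i}(x'_s)\rfloor$. This proves the assertion.

Say that two traces *conflict* if they have the same $(c,J)$ and differ in at least $m/4$ places. The fractional part of $v_j/a$ records the label in (8). So (6) and Lemma 5 give:

(∗) If $\rho_N(x,x')>\delta$ and $x\notin\bigcup_{z\in E}B_N(z,\delta)$, then some trace of $x$ conflicts with a trace of $x'$.

**Step 4: decoding.** Choose $\varepsilon$, independent of $m$, so that each $\varphi_{c,i}$ varies by at most $1/2$ between points at distance at most $\varepsilon$. Split the data into independent parts of precisions $\tau$ and $\tau'-\tau$.

From the first part, obtain a list of at most $e^{\eta(4n+1)}$ orbit segments on $[-2n,2n]$. Let $U$ be the set of points whose orbits stay within $\varepsilon$ of one of these segments. Then $\mathbb P(x\in U)\to1$ uniformly as $m\to\infty$.

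Let $\mathcal T$ be the set of all traces of points of $U$. If $\omega$ fits a point that stays within $\varepsilon$ of a listed segment $(z_s)$, then $|\omega^i_s-\varphi_{c,i}(z_s)|\le2$ for $|s|\le2n$. By (8) and Lemma 4(ii), for large $m$,

$$|\mathcal T|\le d(n+1)e^{2\eta(4n+1)}\le e^{9\eta n}.$$

Say that a trace $(c,J,v)\in\mathcal T$ *wins* if the second part of the data, restricted to coordinate $c$ and times $J$, is strictly closer to $v$ than to every conflicting trace in $\mathcal T$. Distance here is Euclidean. Let $\xi$ be a point of $U$ all of whose traces win, or a fixed point of $\Lambda$ if there is none. There are only finitely many possible lists and traces, so this choice can be made by a rule.

Condition on the first part of the data, and suppose that $x\in U$. Let $v$ be a trace of $x$, and let $v+u$ be a conflicting trace. The entries of $u$ are multiples of $a/q$, so

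$$|u|^2\ge\frac{ma^2}{4q^2},\qquad\sum_j|u_j|\le\frac qa|u|^2.$$

The relevant data are $v+\zeta+e$, where $|\zeta_j|\le a/4q$ and $e$ is the noise. Thus $\langle\zeta,u\rangle\le|u|^2/4$. The comparison goes against $v$ only if $\langle e,u\rangle\ge|u|^2/4$, which has probability at most $\exp(-(\tau'-\tau)|u|^2/32)$.

The probability that some trace of $x$ fails to win is therefore at most

$$\exp\left(18\eta n-\frac{(\tau'-\tau)ma^2}{128q^2}\right).$$

By (4) and (5), this tends to zero. Two conflicting traces cannot both win. So when all traces of $x$ win, (∗) gives $\rho_N(\xi,x)\le\delta$. ∎

**Proof of Theorem 1.** It remains to construct the sensor under (c). Take $\tau_0,r_0$ from Lemma 7, and fix $\tau_0<\tau_1<\cdots<\sigma^{-2}$. For $k\ge1$, let $Q_k=q_{2^{-k}}$ if $k$ is odd and $Q_k=q_*$ if $k$ is even. Define

$$a_k=\frac{r_{k-1}}{6\sqrt d},\qquad r_k=\frac{a_k}{4Q_k},\qquad\eta_k=\frac{(\tau_k-\tau_{k-1})a_k^2}{10^4(2D+1)Q_k^2}.$$

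All these numbers are fixed before any sensor is chosen. We construct nested balls $\mathcal B_k$ of radii $r_k$ such that:

- for even $k$, the ball $\mathcal B_k$ is $(\tau_k,\min(\eta_{k+1},\eta_{k+2}))$-listable;
- for odd $k$, some rule at precision $\tau_k$ estimates $x$ with mean error at most $2^{1-k}$, for all $x$ and all sensors in $\mathcal B_k$.

Lemma 7 supplies $\mathcal B_0$. In either parity, the conditions already obtained make $\mathcal B_{k-1}$ a $(\tau_{k-1},\eta_k)$-listable set, so Lemma 8 applies.

For odd $k$, use Lemma 8 with $\delta=2^{-k}$, $q=q_\delta$ and $\beta=2^{-k}/(1+\operatorname{diam}\Lambda)$.

For even $k$, take $\delta,\beta,N_0$ from Lemma 6 for $\eta=\min(\eta_{k+1},\eta_{k+2})$. Use Lemma 8 with this $\delta$ and with $q=q_*$. For large $N$, the list $E\cup\{\xi\}$ satisfies the hypothesis of Lemma 6.

The balls have a common element $f$, which is a $K$-valued sensor. Data of precision $\sigma^{-2}$ can be degraded to any precision $\tau_k$. Averaging the $k$th estimate over its auxiliary randomness does not increase its mean error. So for odd $k$ we obtain a function of a finite window of data with mean error at most $2^{1-k}$, uniformly in $x$. These errors are summable, which gives almost sure convergence for every $x$. Indexing the estimates by increasing window lengths gives (b). Applying the $k$th estimate at every time where its window fits, with $k\to\infty$ slowly as $m\to\infty$, gives (a). ∎

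## 6 Homoclinic Pairs and Rough Sensors

A Hölder sensor preserves the summability of exponentially homoclinic pairs, so it cannot overcome the obstruction of [18]. We now determine how much roughness is needed.

Following [18], say that $F$ has *sensitive dependence* with threshold $\Delta$ if any two distinct orbits are more than $\Delta$ apart at some time. Say that $F$ *contains a horseshoe* if there are $p\ge1$, $\lambda\in(0,1)$, $C_0>0$ and a continuous injection $\pi:\{0,1\}^{\mathbb Z}\to\Lambda$ such that:

- $\pi$ intertwines the shift with $F^p$;
- $|F^i\pi\omega-F^i\pi\omega'|\le C_0\lambda^u$ for $0\le i<p$, whenever $\omega$ and $\omega'$ agree on $(-u,u)$.

An infinite hyperbolic basic set of a diffeomorphism, smoothly embedded in Euclidean space, satisfies the hypotheses of both parts of the next theorem.

**Theorem 2.** *Let $\sigma>0$.*

*(a) If $F$ contains a horseshoe, then no sensor with $\operatorname{osc}_f(r)=o(|\log r|^{-1/2})$ as $r\to0$ admits a weakly consistent filter or consistent state estimators.*

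*(b) If $F$ and $F^{-1}$ are Lipschitz and $F$ has sensitive dependence, then some sensor $f:\Lambda\to\mathbb R^{2D+1}$ with $\operatorname{osc}_f(r)=O(|\log r|^{-1/2})$ admits a weakly consistent filter. Its amplitude depends on $\sigma$.*

*Proof of (a).* Consider the sequences that have exactly one $1$ in each of $k$ consecutive intervals of length $N$, starting at time $0$, and zeros elsewhere. Their $N^k$ images are $(pNk,\delta)$-separated, with $\delta>0$ depending only on $\pi$.

In such a sequence, every position in $[0,Nk)$ is at some distance $u<N$ from the nearest $1$. Each value of $u$ occurs at most $2k$ times. Apply (2), comparing with the orbit of the zero sequence, and then let $k\to\infty$ in Lemma 1(ii). If recovery is possible, we get

$$\log N\le\frac p{\sigma^2}\sum_{u<N}\operatorname{osc}_f(C_0\lambda^u)^2\qquad\text{for every }N.$$

Under the stated assumption on $f$, the right side is $o(\log N)$, a contradiction. ∎

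*Proof of (b).* It suffices to treat one small value of $\sigma$, since $f$ can then be rescaled.

**The sensor.** Put $d=2D+1$, $\delta=\Delta/2$ and $\kappa=\sqrt D/\delta$. Let $A$ be a finite alphabet, $|A|\ge2$, containing all letters $\lfloor\kappa x+u\rfloor$ with $x\in\Lambda$ and $0\le u<1$. Addition and rounding here are coordinatewise. Points more than $\delta$ apart have different letters for each $u$. Use Lemma 5 with all words over $A$, $m_0=1$ and $q=q(\log|A|)$. Fix an integer $B\ge\max(8q+1,D+2)$, and put

$$a_k=B^{-k},\qquad m_k=B^{2k},\qquad n_k=4(2D+1)m_k\qquad(k\ge0).$$

Starting from $f_{-1}=0$, we construct Lipschitz sensors $f_k$. At stage $k$, write $a=a_k$ and $n=n_k$. For each coordinate $c$, consider the functions $f^c_{k-1}(x_s)/a$ and the coordinates of $\kappa x_s$, for $|s|\le2n$. They have a common Lipschitz constant $L\ge2$ with

$$\log L\le\log(2+\operatorname{Lip}f_{k-1})+O(n).$$

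Choose $u_1,\dots,u_d$ independently and uniformly in $[0,1)$. Call $c$ *bad* for $x$ if one of its functions, evaluated at $x$ and increased by $u_c$, is within $t$ of $\mathbb Z$. Cover $\Lambda$ by $O((L/t)^D)$ balls of radius $t/L$ centered in $\Lambda$. A point with $D+1$ bad coordinates forces the same event at a center, with $2t$ in place of $t$. So the probability that such a point exists is $O((L/t)^D(nt)^{D+1})$.

Take $t=c_0L^{-D}n^{-D-1}$ with $c_0$ a small constant. We can then fix the $u_c$ so that every point has at most $D$ bad coordinates. Any two points now have a coordinate that is bad for neither.

Let $R_c$ be the set on which the shifted functions with $|s|\le n$ are all at least $t$ from $\mathbb Z$. On $R_c$ put

$$f^c_k(x)=a\left(\left\lfloor\frac{f^c_{k-1}(x)}a+u_c\right\rfloor+\frac1q\,G\big((\lfloor\kappa x_s+u_c\rfloor)_{|s|\le n}\big)\right).$$

Points of $R_c$ at distance less than $t/L$ receive the same value. Thus $f_k^c-f^c_{k-1}$ is bounded by $2a$ on $R_c$ and has Lipschitz constant at most $\operatorname{Lip}f_{k-1}+4aL/t$. Extend it to $\Lambda$ with both bounds. We obtain

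$$\log(2+\operatorname{Lip}f_k)\le(D+1)\log(2+\operatorname{Lip}f_{k-1})+O(n_k).$$

Since $n_k/n_{k-1}>D+1$, it follows that $\operatorname{Lip}f_k\le e^{C_1n_k}$ for a constant $C_1$.

The limit $f=\lim f_k$ satisfies $|f^c-f^c_k|\le a_k/4q$. Hence $\operatorname{osc}_f(r)\le e^{C_1n_k}r+O(a_k)$. Taking the largest $k$ with $2C_1n_k\le|\log r|$ gives the required modulus. Also, by Lemma 5, for every $k$,

$$|x-x'|>\delta\ \Longrightarrow\ \#\left\{|j|\le n_k:|f(x_j)-f(x'_j)|\ge\frac{a_k}{2q}\right\}\ge\frac{m_k}4. \tag{9}$$

**The filter.** Given $y_0,\dots,y_{N-1}$, fix a maximal $(N,\Delta)$-separated set $E$. Let $\hat z\in E$ minimize $\sum_{j<N}|y_j-f(z_j)|^2$, and output its orbit.

Put $V(z)=\sum_{j<N}|f(z_j)-f(x_j)|^2$. We claim that, for small $\sigma$,

$$\sum_{z\in E}\exp\left(-\frac{V(z)}{64\sigma^2}\right)\le e^{o(N)}. \tag{10}$$

The proof is a multiscale count of the kind used by Fröhlich and Spencer [9]. Fix $k$, and let

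$$S(z)=\{j\in[n_k,N-n_k):|z_j-x_j|>\delta\}.$$

For $i\le k$, let $\nu_i(z)$ be the number of intervals $[um_i,(u+1)m_i)$, $u\in\mathbb Z$, that meet $S(z)$. Apply (9) at one point of $S(z)$ in each such interval. The resulting windows have bounded overlap. So the number of times $j\in[0,N)$ with $|f(z_j)-f(x_j)|\ge a_i/2q$ is at least a constant multiple of $m_i\nu_i(z)$.

Now $a_i^2m_i=1$, and $\sum_ia_i^2\mathbf 1\{a_i\le2qs\}\le8q^2s^2$ for all $s\ge0$. Consequently

$$V(z)\ge c_1\sum_{i\le k}\nu_i(z), \tag{11}$$

where $c_1>0$ is independent of $k$, $N$ and $x$.

Partition $\Lambda$ into $M$ cells of diameter at most $\Delta$. A point $z\in E$ is determined by $S(z)$ and its cells at the times in $S(z)$ and at the $2n_k$ boundary times. Within each interval of length $m_k$, the intervals counted in (11) form a rooted subtree of a $B^2$-ary tree, possibly empty. There are at most $2^{B^2v}$ such subtrees with $v$ vertices. So the sum in (10) is at most

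$$M^{2n_k}\left(1+\sum_{v\ge1}\big(2^{B^2}Me^{-c_1/64\sigma^2}\big)^v\right)^{\lceil N/m_k\rceil}\le M^{2n_k}2^{\lceil N/m_k\rceil},$$

provided $\sigma$ is below a threshold independent of $k$. Since $k$ is arbitrary, (10) follows.

Sensitive dependence and compactness imply that two orbits which stay within $\Delta$ on a long interval are close away from its ends. By maximality of $E$, some $z^*\in E$ therefore has $V(z^*)=o(N)$.

The variable $Q(z)=\sum_j|y_j-f(z_j)|^2-\sum_j|e_j|^2$ is Gaussian, with mean $V(z)$ and variance $4\sigma^2V(z)$. Hence $Q(z^*)=o_{\mathbb P}(N)$, and

$$\mathbb P\big(Q(z)\le V(z)/2\big)\le e^{-V(z)/32\sigma^2}.$$

By (10), the sum of these probabilities over all $z$ with $V(z)\ge\varepsilon N$ tends to zero, for each $\varepsilon>0$. Thus $V(\hat z)=o_{\mathbb P}(N)$. By (11) with $k=0$, the orbits of $\hat z$ and $x$ are within $\delta$ at all but $o_{\mathbb P}(N)$ times. One more use of sensitive dependence gives $N^{-1}\sum_{j<N}|\hat z_j-x_j|\to0$ in probability. ∎

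## 7 Examples: The Cat Map and the Hénon Mapping

For a scalar sensor with values in $K=[-1,1]$, the entropy power inequality and the Gaussian upper bound give

$$\frac12\log\left(1+\frac2{\pi e\sigma^2}\right)\le C(K,\sigma)\le\frac12\log\left(1+\frac1{\sigma^2}\right).$$

The toral automorphism $\begin{pmatrix}2&1\\1&1\end{pmatrix}$ is expansive, has countably many periodic points, and has entropy $\log\frac{3+\sqrt5}2$. Direct observation of its state permits no consistent filter at any Gaussian noise level [17]. By Theorem 1, one continuous measurement in $[-1,1]$ determines every orbit almost surely when $\sigma\le0.2$. No such measurement exists when $\sigma\ge0.42$.

Next let $\Lambda$ be any compact invariant set of a Hénon mapping. Each period has finitely many points, and the entropy is at most $\log2$ [8]. The restriction to $\Lambda$ extends to a $C^\infty$ diffeomorphism of the sphere, so it is asymptotically $h$-expansive [5]. Hence some scalar sensor in $[-1,1]$ determines every orbit in $\Lambda$ whenever $\sigma\le0.27$. No hyperbolicity is needed, and homoclinic tangencies are allowed.

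## 8 Concluding Remarks

(1) Some condition on periodic points is needed for the existence half of Theorem 1. For the identity map of a square, a successful sensor must be injective, so it cannot be scalar. We do not claim that $d>2b$ is the weakest possible condition.

(2) The sensors are designed for a known system, and the filters are not computationally efficient. The theorems describe what can be recovered in principle. They do not settle the question in [18] about direct observation of hyperbolic flows.

(3) Theorem 1 reaches the capacity, with no control of the modulus of continuity. Theorem 2(b) has the best possible order of modulus, but uses $2D+1$ coordinates and does not attain the capacity. The exact noise threshold for sensors with $\operatorname{osc}_f(r)\le A|\log r|^{-1/2}$ remains to be found.
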